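\documentclass[a4paper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cO}{\mathcal O}
\newcommand{\SGD}{\mathrm{SGD}}
\DeclareMathOperator{\td}{trdeg}

\title{\bf Lossless Model Merging via Training-Set Identifiability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Model merging tries to obtain from separately fine-tuned checkpoints what joint training would obtain from their pooled data. Existing guarantees bound the loss of particular merging rules, often after linearization and with terms that grow with task heterogeneity. We ask when any loss is necessary and find a sharp threshold. Consider a fully connected binary classifier with sigmoid or SiLU activations, $p$ parameters, and $L$ hidden layers wider than the input dimension $d$. It is fine-tuned on $n$ examples by minibatch SGD, for any finite number of steps and with any known step sizes. (i) If $p>nd+(L+1)d^2$, then for almost every pretrained checkpoint and training inputs, the fine-tuned network determines those inputs, their labels, and the sequence of batches. Any number of such experts can therefore be merged, without data, into exactly the jointly trained model. (ii) Soft labels on $nd+1$ unlabeled inputs can replace an expert's weights. (iii) If $p<nd$, or if an expert reveals fewer than $nd$ soft labels, every merging rule almost surely fails to reproduce joint SGD with interleaved tasks. The results are information-theoretic and use no linearization. The main tool is the Ax--Schanuel theorem, applied to the whole computation performed by SGD.
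\end{abstract}

\section{Introduction}

A pretrained network is often fine-tuned separately on many tasks whose data cannot be pooled. Model merging combines the resulting checkpoints into one network, by adding task vectors \cite{ilharco}, weighting parameters \cite{matena}, or fitting coefficients on unlabeled inputs \cite{ada,xu,dalili}. The benchmark for all these methods is joint multi-task training.

Dalili and Mahdavi \cite{dalili} make the gap to this benchmark their central question. They bound the risk of a merged model under a neural tangent kernel (NTK) linearization, with a term for cross-task heterogeneity, and they fit the merged model by distillation on unlabeled data. A more basic question remains. Is the gap a defect of our merging rules, or has fine-tuning discarded information that joint training needs? Xu et al.\ \cite{xu} show that the latter can happen for adversarially chosen data and linear models. We answer the question for generic data and deep networks trained by SGD.

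The answer depends on how the number of parameters $p$ compares with the number $nd$ of real values in one expert's training inputs. The scale $p\approx nd$ has been proposed as a general law of data reconstruction \cite{haim,iurada}. Counting equations does not prove such a law. The equations may be redundant, and even a map with injective derivative may send distant datasets to the same point. Moreover, after many SGD steps every weight depends on every example through an unobserved trajectory, and the final weights need satisfy no stationarity condition. Our contributions are:
\begin{itemize}
\item We prove that a fine-tuned deep network determines its entire training run once $p>nd+(L+1)d^2$ (Theorem~\ref{thm:id}). Uniqueness is global, the coefficient of $nd$ is one, and the condition does not depend on the length of training or the step sizes. To our knowledge, this is the first exact identifiability theorem for the training set of a finite deep network after arbitrarily many SGD steps.
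\item We deduce that merging can equal joint training exactly, for any number of arbitrarily different tasks. It suffices to have either the experts' weights or $nd+1$ soft labels from each expert (Theorems~\ref{thm:soft} and~\ref{thm:merge}).
\item We prove a converse for every merging rule (Theorem~\ref{thm:conv}). It locates the parameter threshold up to the additive term $(L+1)d^2$, and the number of soft labels up to one example.
\end{itemize}

\section{Related Work}

\paragraph{Theory of model merging.}
Task arithmetic has been studied through linearization \cite{ortiz}, and generalization bounds for merged models appear in \cite{dalili,li}. These works analyze prescribed families of merged weights. The impossibility results of \cite{xu} cover all deterministic data-free rules but are worst-case, so they are compatible with our almost-sure statements. Inverting checkpoints to improve a merge has been explored empirically \cite{pola}.

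\paragraph{Training data reconstruction.}
Haim et al.\ \cite{haim} reconstruct examples from stationarity conditions. Guarantees are known for a single gradient \cite{wang}, at infinite width \cite{loo}, and for kernel predictors accessed by queries \cite{barzilai}. Iurada et al.\ \cite{iurada} formulate the law $p\gg nd$. Their theorems concern random features with $n=O(d)$ and $p\gg nd\log^2d$, assume access to the span of the training features, and give recovery of all examples for $n=2$. Further finite-width guarantees appear in \cite{tansley}. Closest to our work are identifiability results for two-layer networks from stationarity conditions \cite{shen,wd}. In particular, \cite{wd} uses a dimension count over generic neurons under anchored weight decay. We treat any depth and the actual SGD iterates. Unlike \cite{wang}, we do not give an efficient algorithm.

\paragraph{Identifiability and transcendence.}
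Recovering weights from a network's function is a different problem, going back to \cite{fefferman}. Linear independence of the parameter derivatives, a small part of our Lemma~\ref{lem:single}, is characterized for tanh networks in \cite{grohs}. The passage from functions to finitely many evaluations follows Sontag \cite{sontag}; see also \cite{sarangi}. Our main external tool is Ax's theorem \cite{ax}. Combining it with submodularity of transcendence degree and with derivations is an idea from the model theory of exponentiation \cite{zilber,kirby}. Adding tangent spaces one point at a time is standard in the study of secant varieties.

\section{Methodology}

We first show that a fine-tuned network determines its training run. We then turn this into a distillation procedure that reproduces joint training, and finally prove the converse. Appendix~\ref{app:tools} states the tools we use, and Appendix~\ref{app:proofs} contains all proofs.

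\subsection{Identifiability of the fine-tuning run}

\noindent\textbf{Notation and setup.}
Let $\sigma(z)=1/(1+e^{-z})$ and $\varphi(z)=z^\kappa\sigma(z)$, where $\kappa=0$ (sigmoid) or $\kappa=1$ (SiLU). The network is
\[
a^0=x\in\R^d,\qquad z^\ell=W^\ell a^{\ell-1}+b^\ell,\quad a^\ell=\varphi(z^\ell)\quad(1\le\ell\le L),\qquad f_\theta(x)=z^{L+1}=W^{L+1}a^L\in\R .
\]
It has hidden widths $m_1,\dots,m_L$, a total of $N$ hidden neurons, and parameters $\theta\in\R^p$. We write $\nabla f$ for the gradient in $\theta$, and $\delta^\ell_j=\partial f/\partial b^\ell_j$.

Fix arbitrary step sizes $\eta_0,\eta_1,\ldots>0$. A \emph{plan} $\pi$ consists of a number $n$ of examples, labels $y\in\{0,1\}^n$, a number $K$ of steps, and nonempty batches $B_0,\dots,B_{K-1}$ whose union is $[n]$. There are countably many plans. A \emph{run} is a plan together with inputs $X=(x_1,\dots,x_n)\in\R^{nd}$. Starting from a pretrained checkpoint $\theta_0$, SGD on the logistic loss computes
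\begin{equation}\label{eq:sgd}
\theta_{k+1}=\theta_k-\bar\eta_k\sum_{i\in B_k}\big(\sigma(f_{\theta_k}(x_i))-y_i\big)\nabla f_{\theta_k}(x_i),\qquad \bar\eta_k=\eta_k/|B_k|,
\end{equation}
and returns $\SGD_\pi(\theta_0,X)=\theta_K$. Two runs are \emph{equivalent} if they differ only by a renumbering of the examples. Our size condition is
\begin{equation}\label{eq:size}
\min_\ell m_\ell>d\qquad\text{and}\qquad p>nd+(L+1)d^2 .
\end{equation}
``Almost every'' refers to Lebesgue measure. Algebraic independence and transcendence degree are over $\R$ unless stated otherwise.

\medskip\noindent\textbf{SGD as a polynomial computation.}
A \emph{training pass} is a pair $(k,i)$ with $i\in B_k$. We add a \emph{probe pass} at step $K$, which evaluates $o=f_{\theta_K}(\xi)$ at a new variable input $\xi\in\R^d$. Let $(z_\alpha)_{\alpha\in Z}$ list the hidden preactivations of all passes and the outputs of the training passes. We call all of these preactivations, and we call $g_\alpha=\sigma(z_\alpha)$ their \emph{gates}. Since
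\[
\varphi(z)=z^\kappa g,\qquad \varphi'(z)=\kappa g+z^\kappa g(1-g),
\]
every quantity in \eqref{eq:sgd} is given by a polynomial in $\cR=\R[\theta_0,X,\xi,g]$. The entries of $(\theta_0,X,\xi)$ are the \emph{coordinates}.

\begin{lemma}[The gates are free]\label{lem:free}
For any widths and any plan, the functions $z_\alpha$ are $\Q$-linearly independent modulo constants, and the coordinates and gates are algebraically independent.
\end{lemma}

To show that a polynomial is nonzero along almost every run, we may therefore assign the gates any values we like, including values that no run attains.

We use two kinds of derivations of $\cR$ and of its fraction field $F$. Both are defined, in the order of computation, by
\begin{equation}\label{eq:der}
Dg_\alpha=g_\alpha(1-g_\alpha)(Dz_\alpha+c_\alpha).
\end{equation}
For a coordinate $v$, the derivation $D_v$ has $c=0$ and acts as $\partial/\partial v$ on the coordinates. It is the true partial derivative along the run. For $c\in\Q^Z$, the derivation $D_c$ kills all coordinates. It is the first-order effect of replacing each gate by $\sigma(z_\alpha+\varepsilon c_\alpha)$.

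\medskip\noindent\textbf{Each example uses $d$ new directions.}
The next lemma is the source of the sharp constant in \eqref{eq:size}.

\begin{lemma}\label{lem:single}
Assume $\min_\ell m_\ell>d$. Almost every $\theta$ is \emph{regular}, meaning that a single pass with fixed weights $\theta$ and variable input $x$ has the following properties.
\begin{enumerate}
\item[(a)] The entries of $x$ and the hidden gates are algebraically independent functions of $x$.
\item[(b)] The $p$ entries of $\nabla f$ are linearly independent, and $D_cf\ne0$ for every nonzero $c\in\Q^N$.
\item[(c)] For every subspace $H\subset\R^p$ of codimension greater than $(L+1)d^2$ and every $\tau\in\{\pm1\}$, there is an $x$ at which the $d$ vectors $\partial_{x_\nu}(e^{\tau f}\nabla f)$ are linearly independent modulo $H$.
\end{enumerate}
\end{lemma}

Let $\cO=(\partial_\xi^\beta o)_\beta$ be the family of all derivatives of the probe output. It depends only on the function $f_{\theta_K}$. The next lemma says that no change of the data can imitate a constant shift of the gates' arguments.

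\begin{lemma}\label{lem:rank}
Assume \eqref{eq:size}. For every nonzero $c\in\Q^Z$, the $nd+1$ sequences $D_{x_{i\nu}}\cO$ and $D_c\cO$ are linearly independent over $F$.
\end{lemma}

\noindent\textbf{From local rank to global uniqueness.}
Lemma~\ref{lem:rank} concerns one run. Ax's theorem converts it into a comparison of two runs that may be far apart.

\begin{proposition}\label{prop:two}
Let $\pi,\pi'$ be plans satisfying \eqref{eq:size}. Let $\theta_0,X,X'$ be analytic functions on a connected open set $\Omega$ such that both $(\theta_0,X)$ and $(\theta_0,X')$ are submersions. Suppose that $\SGD_\pi(\theta_0,X)$ and $\SGD_{\pi'}(\theta_0,X')$ compute the same function at every point of $\Omega$. Then:
\begin{enumerate}
\item[(a)] the preactivations of the two runs, as functions on $\Omega\times\R^d$, have the same $\Q$-span modulo constants;
\item[(b)] the two runs are equivalent at every point of $\Omega$.
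\end{enumerate}
\end{proposition}

\begin{theorem}[A fine-tuned network determines its run]\label{thm:id}
Let $\pi$ be a plan with $n$ examples satisfying \eqref{eq:size}. For almost every $(\theta_0,X)$ the following holds. If $(\pi',X')$ is any run with at most $n$ examples, and $\SGD_{\pi'}(\theta_0,X')$ computes the same function as $\SGD_\pi(\theta_0,X)$, then $(\pi',X')$ is equivalent to $(\pi,X)$.
\end{theorem}

The competing run may have degenerate or arbitrarily large inputs, other labels, other batches, and a different number of steps. Thus the true run is the unique explanation with the fewest examples, and $n$ need not be known. The following corollary covers inputs of larger dimension than the network's width, and checkpoints known only approximately.

\begin{corollary}\label{cor}
\emph{(a)} If $\min_\ell m_\ell\ge3n$, then for every $d$ and almost every $(\theta_0,X)$, any run with at most $n$ examples and the same final weights is equivalent to $(\pi,X)$.

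\emph{(b)} Assume \eqref{eq:size} and fix $\Lambda<\infty$. For almost every $(\theta_0,X)$ there is $C<\infty$ with the following property. Suppose a run has at most $n$ examples, at most $\Lambda$ steps, inputs of norm at most $\Lambda$, and final weights within $\varepsilon\le1/C$ of $\theta_K$. Then after renumbering it has plan $\pi$ and inputs within $C\varepsilon$ of $X$.
\end{corollary}

\subsection{Lossless merging as multi-teacher distillation}

Distillation sees a teacher only through its soft labels $\sigma(f(\xi_j))$ on unlabeled calibration inputs. Finitely many of these suffice, and they need not resemble the teacher's task.

\begin{theorem}\label{thm:soft}
Assume \eqref{eq:size} and let $M\ge nd+1$. For almost every $(\theta_0,X,\xi_1,\dots,\xi_M)$, any run with at most $n$ examples that produces the same soft labels as $(\pi,X)$ at $\xi_1,\dots,\xi_M$ is equivalent to $(\pi,X)$.
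\end{theorem}

Now take $T$ experts $\theta^{(t)}=\SGD_{\pi_t}(\theta_0,X_t)$, with labeled training sets $\mathcal S_t$ of sizes $n_t$. Each expert may have its own step sizes. The merger knows these step sizes and $\theta_0$. Let $\mathcal J(\theta_0,\mathcal S_1,\dots,\mathcal S_T)$ be any joint learner, with its random seed fixed. The merging rule has two stages.
\begin{enumerate}
\item For each teacher, find a run with the fewest examples that reproduces its weights. If only soft labels are available, require instead that the teacher--student KL divergence on the calibration inputs be zero.
\item Apply $\mathcal J$ to the labeled examples of these runs.
\end{enumerate}

\begin{theorem}[Lossless merging]\label{thm:merge}
Suppose that $\theta_0$, the training inputs, and any calibration inputs have a joint density. Let the labels and batches depend on them arbitrarily, and let every $n_t$ satisfy \eqref{eq:size}. Given either the weights of each teacher $t$ or at least $n_td+1$ of its soft labels, the rule above almost surely returns $\mathcal J(\theta_0,\mathcal S_1,\dots,\mathcal S_T)$.
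\end{theorem}

Every generalization guarantee for the joint learner thus holds for the merged model, with no added term for heterogeneity, sharpness, or distance from $\theta_0$. The size condition involves each task separately, so $T$ is unrestricted.

\begin{remark}
Any checkpoint and inputs acquire a joint density after an arbitrarily small independent Gaussian perturbation made before fine-tuning. The theorem also limits the privacy motivation for merging: under \eqref{eq:size}, a checkpoint carries all the information in its fine-tuning set.
\end{remark}

\subsection{Sharpness of the threshold}

Let $T\ge2$, and let $\theta_{\rm joint}$ be obtained by running \eqref{eq:sgd} from $\theta_0$ on the pooled data, with any positive step sizes. Call the joint plan \emph{interleaved} if its first batch contains an example from outside task~1, and every example of task~1 occurs in some later batch. Full-batch descent with at least two steps is an example. Some such condition is needed, since a joint run could otherwise begin by replaying the first expert's run and never use its data again.

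\begin{theorem}[Converse]\label{thm:conv}
Fix any widths, any plans for the experts, and an interleaved joint plan. Let $O\in\R^q$ be either the weights of the first teacher ($q=p$) or its soft labels on $q$ calibration inputs. Let $Y$ consist of $\theta_0$, the calibration inputs, and the training inputs of all other tasks. If $q<n_1d$, then for every Borel map $\mathcal M$,
\[
\mathcal M(O,Y)\ne\theta_{\rm joint}\qquad\text{for almost every }(X_1,Y).
\]
\end{theorem}

The merger here may know all labels and batches. By Fubini's theorem, independent side information such as fresh labeled samples does not help. For networks wider than their input, lossless merging is therefore possible when all $n_t<p/d-(L+1)d$, and impossible when $n_1>p/d$. For fixed $L$, the ratio of these bounds tends to one as $p/d^2\to\infty$. Under \eqref{eq:size}, the number of soft labels required from a teacher is either $nd$ or $nd+1$.

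\section{Conclusion}

For deep sigmoid and SiLU networks fine-tuned by SGD, the information gap between merging and joint training has a sharp threshold at $p\approx nd$. Above it, each expert determines its own training run and merging can be exact. Below it, no merging rule reproduces interleaved joint training.

\paragraph{Limitations and future work}
The merging rule solves a nonconvex inverse problem and then retrains. We make no claim about its running time. Training is in exact arithmetic, and the constant in Corollary~\ref{cor}(b) is not explicit. The converse excludes exact recovery but does not bound the excess risk from below. We have not treated multiclass outputs, attention, ReLU, or adaptive optimizers. Whether an efficient and well-conditioned rule exists near the threshold remains open.

\appendix
\section{Theoretical Tools}\label{app:tools}

\begin{theorem}[Ax {\cite[Theorem 3]{ax}}]\label{thm:ax}
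Let $\Delta$ be a set of derivations of a field of characteristic zero, and let $C$ be their common kernel. Let $z_1,\dots,z_r$ be $\Q$-linearly independent modulo $C$. Let $E_1,\dots,E_r$ be nonzero elements with $DE_j=E_jDz_j$ for all $D\in\Delta$. Then
\[
\td_C C(z,E)\ge r+\operatorname{rank}(Dz_j)_{D,j}.
\]
\end{theorem}

We apply this in the fraction field of the real-analytic functions on a connected open set. Suppose $z_1,\dots,z_r$ are analytic and $\Q$-linearly independent modulo $\R$, and $w=(w_1,\dots,w_s)$ is an analytic submersion. Then
\begin{equation}\label{eq:ax}
\td\R(w,z,e^z)\ge r+s .
\end{equation}
Indeed, extend $z$ by some $r'$ entries of $w$ to a $\Q$-basis of the span of $z$ and $w$ modulo $\R$. This basis has Jacobian rank at least $s$. Theorem~\ref{thm:ax} gives the bound $r+r'+s$, and deleting the $r'$ extra exponentials loses at most $r'$.

We also use the following elementary fact.
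\begin{quote}
\textbf{(Z)} The zero set of a nonzero analytic function $h$ on a connected analytic manifold is covered by countably many connected analytic submanifolds of codimension one.
\end{quote}
This holds because every zero has finite order, and so lies, in a chart, in one of the sets $\{\partial^\beta h=0,\ \nabla\partial^\beta h\neq0\}$.

\section{Lemmas and Theorems}\label{app:proofs}

Group the preactivations and gates of step $k$ and layer $\ell$ into the \emph{block} $(k,\ell)$, and order the blocks lexicographically. The polynomial for a preactivation involves only gates of earlier blocks. We abbreviate the pretrained first layer as $W=W_0^1$, $b=b_0^1$, and write $e_j$ for standard basis vectors.

To \emph{switch off} a training pass is to substitute zero for its hidden gates. Substitutions are always made after applying derivations. Every entry of $\nabla f$ in that pass lies in the ideal generated by these gates, and \eqref{eq:der} preserves this ideal. A pass that is switched off therefore contributes neither to $\theta_{k+1}$ nor to $D\theta_{k+1}$.

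\subsection{Lemma~\ref{lem:top}}

In this lemma the gates are formal indeterminates.

\begin{lemma}\label{lem:top}
Let $w$ be a constant vector plus a linear combination of preactivations with constant vector coefficients. Suppose the last block with a nonzero coefficient is later than $(0,1)$. Then there are a gate $\gamma$ and a substitution of zero for some gates that turns $\partial w/\partial\gamma$ into $hv$. Here $h$ is a nonzero scalar polynomial, and $v$ is a nonzero vector of polynomials not involving $W$. If the last block is later than $(1,1)$, then $\gamma$ does not belong to step $0$, and the substitution switches off all of step $0$.
\end{lemma}

\begin{proof}
Let $(k,\ell)$ be the last block. Write $w=\sum_iA_iz_i^{k,\ell}+(\text{earlier terms})$, where $i$ ranges over the passes of step $k$ and the $A_i$ are constant matrices, not all zero.

Suppose $\ell\ge2$. Choose $i$ with $A_i\ne0$. Let $\gamma$ be the gate of the first neuron of layer $\ell-1$ in that pass, and let $z$ be its preactivation. Then $\partial w/\partial\gamma=z^\kappa A_iW_k^\ell e_1$. Switching off all steps before $k$ gives the claim with $h=z^\kappa$ and $v=A_iW_0^\ell e_1$.

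Suppose $\ell=1$, so that $k\ge1$. Let $\gamma$ be the output gate of any pass $(k-1,i_0)$. It occurs in no earlier preactivation, so
\[
\partial w/\partial\gamma=-\bar\eta_{k-1}\sum_i(x_{i_0}\cdot x_i+1)A_i\delta^1 ,
\]
where $\delta^1$ belongs to the pass $(k-1,i_0)$, and $x_i=\xi$ for the probe. Choose $j$ such that some $A_ie_j\ne0$. Switch off all steps before $k-1$, and set to zero all first-layer gates of $(k-1,i_0)$ except the $j$th. The derivative becomes $-\bar\eta_{k-1}\delta_j^1v$, with
\begin{equation}\label{eq:v}
v=\sum_i(x_{i_0}\cdot x_i+1)A_ie_j .
\end{equation}
The polynomials $x_{i_0}\cdot x_i+1$ are linearly independent, so $v\neq0$. Also $\delta^1_j\neq0$: it is positive when the remaining gates equal $1/2$, the weights equal $1$, and the input and biases equal $0$.

The last assertion of the lemma is visible in both constructions.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:free}}

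\begin{proof}
We induct on the blocks. Suppose the coordinates and the gates before a given block are algebraically independent. Consider a rational linear relation, modulo constants, among the preactivations up to and including that block. By the induction hypothesis it is a formal polynomial identity. Lemma~\ref{lem:top} shows that it involves only block $(0,1)$. But the entries of the vectors $Wx_i+b$ are linearly independent modulo constants, so the relation is trivial.

Since $e^{z}=g/(1-g)$, the coordinates, these preactivations, and their exponentials generate the same field as the coordinates and these gates. Inequality \eqref{eq:ax} now gives their algebraic independence.
\end{proof}

We record two consequences. First, $\det(\partial\theta_k/\partial\theta_0)$ is a polynomial that equals $1$ when every training pass is switched off. Hence
\begin{equation}\label{eq:diffeo}
(\theta_0,X)\mapsto(\theta_k,X)\ \text{ is a local diffeomorphism off a closed null set.}
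\end{equation}
In particular, preimages of null sets under this map are null.

Second, the derivations $D_v$ and $D_c$ commute. To see this, evaluate $\cR$ along the perturbed computation $g_\alpha=\sigma(z_\alpha+\varepsilon_\alpha)$. This evaluation is injective by Lemma~\ref{lem:free}, and it turns $D_v$ into $\partial_v$ and $D_c$ into $c\cdot\partial_\varepsilon$.

\subsection{Proof of Lemma~\ref{lem:single}}

\begin{proof}
Let $z(x)\in\R^N$ collect the hidden preactivations. We require that all entries of $\theta$ be nonzero and that
\begin{equation}\label{eq:reg}
\det\partial_x(Qz)\big|_{x=0}\ne0\quad\text{for every }Q\in\Q^{d\times N}\text{ of rank }d .
\end{equation}
For a given $Q$ this determinant is analytic in $\theta$, and it is not identically zero. Indeed, choose an $N\times d$ matrix $J$ with $QJ$ invertible and with every layer block $J^\ell$ of rank $d$. Take $W^1=J^1$, solve $\varphi'(0)W^{\ell+1}J^\ell=J^{\ell+1}$, and choose the biases so that $z(0)=0$. Then $\partial_xz(0)=J$. So almost every $\theta$ meets our requirements.

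\emph{(a)} By \eqref{eq:reg}, no nonzero rational combination of the entries of $z$ is constant. Apply \eqref{eq:ax} with $w=x$.

\emph{(b)} We have $\R(x,g)=\R(a^0,\dots,a^L)$, so the entries of $a^0,\dots,a^L$ are also algebraically independent. Order their monomials lexicographically, with higher layers dominating and with neuron $1$ first in each layer. The leading monomial of a quotient is the quotient of the leading monomials.

The derivative $\varphi'(z)$ equals $a-a^2$ if $\kappa=0$, and $(a+za-a^2)/z$ if $\kappa=1$. So $\varphi'(z_j^\ell)$ has leading monomial $(a_j^\ell)^2(a_1^{\ell-1})^{-\kappa}$. Backpropagation gives $\delta_j^\ell=\varphi'(z_j^\ell)\sum_{j'}W^{\ell+1}_{j'j}\delta_{j'}^{\ell+1}$ with $\delta^{L+1}=1$. By downward induction the term $j'=1$ dominates, and $\delta_j^\ell$ has leading monomial
\begin{equation}\label{eq:lm}
(a_j^\ell)^2\prod_{\ell'=\ell+1}^{L}(a_1^{\ell'})^2\prod_{\ell'=\ell-1}^{L-1}(a_1^{\ell'})^{-\kappa}.
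\end{equation}
The entries of $\nabla f$ are the $a_h^L$ and the products $\delta_j^\ell a_h^{\ell-1}$ for $\ell\le L$, where $a_0^{\ell-1}=1$ accounts for the bias. The former have degree $1$ in layer $L$. The leading monomial of $\delta_j^\ell a_h^{\ell-1}$ has degree $2$ in layer $L$, degree $2-\kappa$ in each of the layers $\ell,\dots,L-1$, and degree at most $1-\kappa$ in layer $\ell-1$. It therefore determines $\ell$, and then $j$ and $h$. The $p$ leading monomials are distinct, which proves linear independence.

By the chain rule,
\[
D_cf=\sum_\alpha c_\alpha\,\delta_\alpha\,\frac{z_\alpha^\kappa g_\alpha(1-g_\alpha)}{\varphi'(z_\alpha)} .
\]
Each fraction has leading monomial $1$. The nonzero summands thus have distinct leading monomials, so $D_cf\ne0$.

\emph{(c)} Let $E=\{\lambda\cdot\nabla f:\lambda\perp H\}$, so that $\dim E=\operatorname{codim}H$. Suppose the conclusion fails at every $x$. Then some nonzero vector field $D=\sum_\nu u_\nu\partial_{x_\nu}$ with meromorphic coefficients kills $e^{\tau f}E$. Its field of constants $C$ contains the field $\mathbb K$ generated over $\R$ by ratios of elements of $E$.

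By \eqref{eq:reg}, the rational combinations of $z$ that lie in $C$ form a space of dimension at most $d-1$. So at least $N-d+1$ preactivations are $\Q$-linearly independent modulo $C$. Theorem~\ref{thm:ax} with $\Delta=\{D\}$ gives
\[
N-d+2\le\td_CC(x,g)\le\td_{\mathbb K}\R(x,g)=N+d-\td\mathbb K .
\]
Hence $\td\mathbb K\le2d-2$.

By Gaussian elimination, the nonzero elements of $E$ have exactly $\dim E$ distinct leading monomials, all among the $p$ found in (b). Rational functions whose leading exponents are linearly independent are algebraically independent. Applying this to ratios shows that an affinely independent set of leading exponents of $E$ has at most $2d-1$ elements.

Fix $\ell\le L$. Regard the pairs $(h,j)$ of layer $\ell$ whose monomials occur as the edges of a bipartite graph. The exponents of the edges of a forest are affinely independent. Indeed, by \eqref{eq:lm} the coefficients of an affine dependence sum to zero at each vertex $j$ and at each vertex $h\ne0$. Their total is zero, so they also sum to zero at $h=0$. Removing leaves shows that they all vanish.

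A spanning forest thus has $t\le2d-1$ edges. If its components have $t_i\ge1$ edges, the bipartite graph has at most $\sum_i(t_i+1)^2/4\le(t+1)^2/4\le d^2$ edges. The output layer contributes at most $2d-1\le d^2$ monomials. Altogether $\dim E\le(L+1)d^2$, a contradiction.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rank}}

\begin{proof}
\emph{Step 1: reduction to one substitution.}
View $D_{x_{i\nu}}o$ and $D_co$ as polynomials in $\xi$ and the probe gates. It suffices to make them linearly independent over $\R$ for one numerical choice of $\theta_0$, $X$, and the training gates.

Indeed, a maximal minor of their coefficient matrix is then a nonzero polynomial. By Lemma~\ref{lem:free} and \eqref{eq:diffeo}, there is an actual run at which this minor is nonzero and $\theta_K$ is regular. By Lemma~\ref{lem:single}(a), the polynomials then give linearly independent analytic functions of $\xi$. Their Taylor coefficients are linearly independent as well. Since $\partial_\xi^\beta$ commutes with our derivations, the lemma follows.

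\emph{Step 2: the substitution.}
Let $c_*$ be the restriction of $c$ to the probe. The chain rule gives
\[
D_{x_{i\nu}}o=\nabla f_{\theta_K}(\xi)\cdot D_{x_{i\nu}}\theta_K,\qquad
D_co=\nabla f_{\theta_K}(\xi)\cdot D_c\theta_K+\psi_{\theta_K},
\]
where $\psi_\theta$ is the single-pass polynomial $D_{c_*}f_\theta(\xi)$.

Set $\theta_0$ equal to a regular $\theta$. Keep one training pass for each example and switch off all others, giving their output gates any fixed values. If $c_*=0$, choose the numbering and the kept passes so that $c$ is nonzero on the kept pass of example~1.

In the kept pass of example $i$, give the hidden gates their true values for the network $\theta$ at $x_i$. The inputs $x_i$ will be chosen below. Set the output gate to $y_i+r_i$, where
\[
r_i=\tau_i\rho_i,\qquad \tau_i=1-2y_i,\qquad \rho_1=\varepsilon,\qquad \rho_i=\varepsilon^2\quad(i>1).
\]
Let $c_{\rm out}$ be the shift of this output gate, which is zero for $D=D_{x_{i\nu}}$. By \eqref{eq:der},
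\[
D(r_i\nabla f)=r_i\big[D\nabla f+\tau_i(1-\rho_i)(Df+c_{\rm out})\nabla f\big].
\]
As $\varepsilon\to0$, all iterates equal $\theta+O(\varepsilon)$, and the bracket is affine in $D\theta_k$ with bounded coefficients. Let $k_i$ be the step of the kept pass of example $i$. Summing over the finitely many steps gives
\[
D_{x_{i\nu}}\theta_K=-\bar\eta_{k_i}r_i\big(v_{i\nu}+O(\varepsilon)\big),\qquad
D_c\theta_K=-\bar\eta_{k_1}r_1\big(v_c+O(\varepsilon)\big),
\]
where, in single passes with fixed weights $\theta$,
\[
v_{i\nu}=e^{-\tau_if}\,\partial_{x_\nu}(e^{\tau_if}\nabla f)\big|_{x_i},\qquad
v_c=\big[D_c\nabla f+\tau_1(D_cf+c_{\rm out})\nabla f\big]\big|_{x_1}.
\]
(If $n=0$, then $c_*\ne0$ and $D_c\theta_K=0$.) After rescaling, the first $nd$ polynomials converge to $\nabla f_\theta(\xi)\cdot v_{i\nu}$. The last converges to $\psi_\theta$ if $c_*\ne0$, and to $\nabla f_\theta(\xi)\cdot v_c$ if $c_*=0$. Linear independence is an open condition, so it remains to make these limits independent.

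\emph{Step 3: choosing the inputs.}
By \eqref{eq:size}, Lemma~\ref{lem:single}(c) applies to every subspace of dimension at most $(n-1)d+1$.

Suppose $c_*\ne0$. By Lemma~\ref{lem:single}(b), $\psi_\theta\ne0$, and $H_0=\{v:\nabla f_\theta\cdot v\in\R\psi_\theta\}$ has dimension at most one. Choose $x_1,\dots,x_n$ successively by Lemma~\ref{lem:single}(c), so that all the $v_{i\nu}$ are independent modulo $H_0$. The limits are then independent.

Suppose $c_*=0$. It suffices to find $x_1$ at which $v_{11},\dots,v_{1d},v_c$ are independent, since the other inputs can then be chosen as before. If no such $x_1$ exists, there is a nontrivial combination $D=\sum_\nu u_\nu\partial_{x_\nu}+tD_c$ over $\R(x,g)$ such that
\[
D\nabla f=-\tau_1(Df+tc_{\rm out})\nabla f .
\]
Thus $D$ kills every ratio of entries of $\nabla f$. These ratios include all entries of $a^0,\dots,a^{L-1}$, as well as
\[
\delta_j^L/a_j^L=W_j^{L+1}\big(1-g_j^L+\kappa/z_j^L\big).
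\]
So $D$ kills $x$, all hidden preactivations, and all hidden gates. It follows that $u=0$ and $t\ne0$, and by \eqref{eq:der} that $c$ vanishes on the hidden neurons of this pass. Now $Df=0$ and $D\nabla f=0$, which forces $c_{\rm out}=0$. This contradicts the choice of the pass.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:two}}

\begin{proof}[Proof of (a)]
Primes refer to the second run. Submersions are open maps, so Lemma~\ref{lem:free} remains true after pulling back to $\Omega\times\R^d$. We may therefore regard $F$ and $F'$ as fields of meromorphic functions there. Their transcendence degrees are $s+|Z|$ and $s'+|Z'|$, where $s=p+nd+d$ and $s'=p+n'd+d$.

Let $V,V'$ be the $\Q$-spans of the preactivations modulo constants, and put $u=\dim(V\cap V')$. Applying \eqref{eq:ax} with $w=(\theta_0,X',\xi)$ shows that the compositum satisfies
\[
\td FF'\ge s'+|Z|+|Z'|-u .
\]
Let $G=F\cap F'$. Since $\td_{F'}FF'\le\td_GF$, we obtain
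\begin{equation}\label{eq:G}
\td G\le\td F+\td F'-\td FF'\le s+u .
\end{equation}

The field $G$ contains $\theta_0$ and $\xi$. It contains $\cO$, because the two networks compute the same function. Choose a basis $\zeta_j=q_j\cdot z$ of $V\cap V'$, scaled so that each $\zeta_j$ is, up to a constant, an integer combination of the preactivations of either run. Then $G$ also contains $\zeta_j$ and $e^{\zeta_j}$.

Suppose $u<|Z|$. Choose a nonzero $c\in\Q^Z$ orthogonal to every $q_j$, and choose $c_1,\dots,c_u\in\Q^Z$ dual to $q_1,\dots,q_u$. Consider a combination with coefficients in $F$,
\[
D=\sum_vt_vD_v+tD_c+\sum_{j=1}^ut_jD_{c_j},
\]
that vanishes on $G$. By \eqref{eq:der}, $De^{\zeta_j}/e^{\zeta_j}-D\zeta_j=t_j$, so every $t_j=0$. Since $D$ kills $\theta_0$ and $\xi$, their coefficients vanish. Since $D$ kills $\cO$, Lemma~\ref{lem:rank} shows that the remaining coefficients vanish.

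We have found $s+u+1$ derivations $G\to F$ that are linearly independent over $F$. A derivation is determined by its values on a transcendence basis, so this contradicts \eqref{eq:G}. Hence $V\subset V'$, and by symmetry $V=V'$.
\end{proof}

\begin{proof}[Proof of (b)]
We show by induction on $K$ that $K=K'$ and that corresponding batches consist of the same labeled inputs, as functions on $\Omega$. Within each run distinct examples are distinct functions, so this gives equivalence. By (a), $|Z|=|Z'|$. Thus $K=0$ if and only if $K'=0$, and we may assume $K,K'\ge1$.

For a polynomial $m_1\times d$ matrix $U$ and a polynomial vector $v$, write $v\prec U$ if all $(d+1)$-minors of $[U\,|\,v]$ vanish. This relation survives substitution, cancellation of a nonzero scalar factor of $v$, and formal differentiation of $v$ in a variable absent from $U$. Since $m_1>d$,
\begin{equation}\label{eq:col}
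\text{if $v\prec W$ and $v$ does not involve $W$, then $v=0$.}
\end{equation}
By (a), every primed preactivation is a constant plus a rational combination of unprimed ones, and so belongs to $\cR$.

\emph{Step 1: each input of the first primed batch is an affine combination of unprimed inputs.}
Let $x'$ be such an input and put $w=Wx'+b$. Then $w-b\prec W$. If $w$ involved a block later than $(0,1)$, Lemma~\ref{lem:top} would contradict \eqref{eq:col}. Hence
\[
w=\sum_{i\in B_0}A_i(Wx_i+b)+w_0
\]
for rational matrices $A_i$ and a constant vector $w_0$. Substituting $X=0$ and using \eqref{eq:col} gives $\sum_iA_i=I$ and $w_0=0$.

Differentiating in the first entry of $x_i$ gives $A_iWe_1\prec W$. So for each nonzero $v\in\R^{m_1}$, the vector $A_iv$ lies in every $d$-dimensional subspace containing $v$, and hence in $\R v$. Therefore $A_i=\mu_iI$, and
\[
x'=\sum_{i\in B_0}\mu_ix_i,\qquad \mu_i\in\Q,\qquad \sum_i\mu_i=1 .
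\]

\emph{Step 2: the combination has only one term.}
Let $z_i,g_i$ be the preactivation and gate of the first neuron of layer $1$ in pass $(0,i)$, and put $z'=\sum_i\mu_iz_i$. The first preactivation of layer $2$ at $x'$ belongs to $\cR$. So does its true partial derivative in $(W_0^2)_{11}$, which by Step~1 equals $\varphi(z')$. Thus $P=\sigma(z')$ is a polynomial in the gates with coefficients in $\R(\theta_0,X,\xi)$.

If $r$ is a common denominator of the $\mu_i$, then
\[
\Big(\frac P{1-P}\Big)^{r}=\prod_i\Big(\frac{g_i}{1-g_i}\Big)^{r\mu_i}.
\]
By Lemma~\ref{lem:free} this is a formal identity. Its logarithmic derivative in $g_i$ gives
\[
g_i(1-g_i)\,\partial P/\partial g_i=\mu_iP(1-P).
\]
Take $i$ with $\mu_i\ne0$. Then $P$ involves $g_i$, and comparing total degrees in the gates gives $2\deg P\le\deg P+1$. So $\deg P=1$. The left side now involves no gate other than $g_i$, and hence neither does $P$. All other coefficients $\mu_{i'}$ therefore vanish, and $x'=x_i$.

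By symmetry, the two first batches have the same inputs. In particular the runs share $\bar\eta_0$ and all preactivations and gates of step $0$.

\emph{Step 3: the labels agree.}
Suppose an example $i_0$ of the first batch has labels $y\ne y'$ in the two runs. Let $W',b'$ be the primed first layer after one step. These are polynomials in the coordinates and the gates of step $0$. Let $w$ be the first-layer preactivation vector of a primed pass at step $1$, which is the probe if $K'=1$. Then $w-b'\prec W'$.

Express $w$ in the unprimed preactivations. Its last block is at least $(1,1)$, by Lemma~\ref{lem:free} for the primed run. Suppose it is later than $(1,1)$. Lemma~\ref{lem:top} then supplies a gate absent from $W'$ and $b'$, and a substitution that turns $W'$ into $W$. This contradicts \eqref{eq:col}. So the last block is $(1,1)$.

Choose $j$ and $v\ne0$ as in \eqref{eq:v}. Switch off all passes of step $0$ except $(0,i_0)$. In that pass, set the output gate to $y'$, and set to zero all first-layer gates except the $j$th, which we call $\gamma$. Now $W'=W$ and $b'=b$, while
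\[
w=-\bar\eta_0(y'-y)\,\delta_j^1\,v+(\text{terms of degree at most one in }\gamma),
\]
because each preactivation of step $0$ has degree at most one in $\gamma$. The polynomial $\delta_j^1$ is nonzero, and its factor $\varphi'(z_j^1)$ has degree two in $\gamma$. Differentiating twice in $\gamma$ gives $v\prec W$, contradicting \eqref{eq:col}.

\emph{Step 4: induction.}
We now have $\theta_1=\theta_1'$. By \eqref{eq:diffeo}, both $(\theta_1,X)$ and $(\theta_1,X')$ are submersions on a smaller connected open set. Delete the first step of both plans, and all examples that are not used again. Condition \eqref{eq:size} persists, so the induction hypothesis applies with starting point $\theta_1$ and the shifted step sizes. The resulting identities extend to $\Omega$ by analyticity.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:id}}

\begin{proof}
There are countably many plans, so fix $\pi'$ with $n'\le n$ examples. Let $\Gamma$ be the set of $(\theta_0,X,X')$ for which the two final networks compute the same function. Let $\Gamma^\circ$ be its relatively open subset on which the runs are inequivalent. Suppose that the projection of $\Gamma^\circ$ to $(\theta_0,X)$ is not null.

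Among the connected analytic submanifolds $\mathcal N$ of the ambient space for which $\mathcal N\cap\Gamma^\circ$ has non-null projection, choose one of least dimension. For each $\xi$, the difference of the two outputs at $\xi$ must vanish identically on $\mathcal N$, since otherwise (Z) would contradict minimality. Thus $\mathcal N\subset\Gamma$, and $\mathcal N\cap\Gamma^\circ$ is open in $\mathcal N$.

By Sard's theorem, the projection is a submersion at some point of $\mathcal N\cap\Gamma^\circ$. We obtain an analytic map $X'=X'(\theta_0,X)$, defined on an open set, whose graph lies in $\Gamma^\circ$.

By Lemma~\ref{lem:rank}, the derivative of $\cO$ in $X$ has rank $nd$ almost everywhere. Along the graph, $\cO$ is a function of $(\theta_0,X',\xi)$. Hence $\partial X'/\partial X$ has rank $nd$ on some smaller connected open set. This forces $n'=n$ and makes $(\theta_0,X')$ a submersion there. Proposition~\ref{prop:two}(b) now says that the runs are equivalent, a contradiction.
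\end{proof}

\subsection{Proof of Corollary~\ref{cor}}

\begin{proof}
\emph{(a)} If $d\le n$, then $p>3nd+9(L-1)n^2\ge nd+(L+1)d^2$, and Theorem~\ref{thm:id} applies.

Let $d>n$ and regard $X$ as a $d\times n$ matrix. We have $W_K^1-W=-AX^\top$, where the $i$th column of $A$ is the sum of $\bar\eta_k(\sigma(f)-y_i)\delta^1$ over the passes of example $i$. We claim that $A$ has rank $n$ almost everywhere. Keep one pass for each example $i$ and switch off the rest. In the kept pass, set the output gate to $y_i+\varepsilon$ and set to zero all first-layer gates except the $i$th. The $i$th column becomes $\varepsilon\bar\eta_k(\delta_i^1+O(\varepsilon))e_i$, where $\delta^1_i$ is a nonzero polynomial as in Lemma~\ref{lem:top}. The claim follows from Lemma~\ref{lem:free}.

So, almost everywhere, the row space of $W_K^1-W$ is the $n$-dimensional column space of $X$. A competing run with at most $n$ examples and the same final weights must have inputs spanning this same space. Let the columns of $Q$ be an orthonormal basis of it. Both runs reduce to runs in input dimension $n$, with inputs $Q^\top X$ and $Q^\top X'$, initial first layer $WQ$, and equal final weights. The case $d=n$ shows that they are equivalent, unless the reduced instance lies in a null set.

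To check that these exceptions are null in the original space, write $X=\binom{I}{H}X_{\rm top}$ with $X_{\rm top}$ invertible, and choose $Q$ as a continuous function of $H$. This is a smooth chart covering almost every $X$. For fixed $H$, the reduced instance is a surjective linear function of $(\theta_0,X_{\rm top})$. Fubini's theorem finishes the proof.

\emph{(b)} Since $\cO$ depends on $X$ only through $\theta_K$, Lemma~\ref{lem:rank} shows that $\partial\theta_K/\partial X$ is injective almost everywhere. Fix an instance where this holds and Theorem~\ref{thm:id} applies. The competing runs form a finite union of compact sets. By continuity and uniqueness, for small $\varepsilon$ every competitor has, after renumbering, plan $\pi$ and inputs in any prescribed neighborhood of $X$. On a small enough neighborhood, $\SGD_\pi(\theta_0,\cdot)$ has a Lipschitz inverse.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:soft}}

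\begin{proof}
Fix $(\theta_0,X)$ as in Theorem~\ref{thm:id}, and fix a plan $\pi'$ with $n'\le n$. Let $h(X',\xi)$ be the difference of the two networks' outputs. For an inequivalent run, $h(X',\cdot)$ is not identically zero.

If the soft labels agree at $\xi_1,\dots,\xi_M$, each $\xi_j$ is a zero of $h(X',\cdot)$ of finite order. So there are multi-indices $\beta_j$ with
\[
\partial_\xi^{\beta_j}h(X',\xi_j)=0,\qquad \nabla_\xi\partial_\xi^{\beta_j}h(X',\xi_j)\ne0\qquad(1\le j\le M).
\]
For fixed $(\beta_j)$, these conditions define a submanifold of dimension $n'd+Md-M<Md$. Its projection to $(\xi_1,\dots,\xi_M)$ is null. Take the countable union over $(\beta_j)$ and $\pi'$. The full exceptional set is a countable union of projections of $\sigma$-compact sets, so it is measurable, and Fubini's theorem applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:merge}}

\begin{proof}
Take the union, over all tasks and all plans satisfying \eqref{eq:size}, of the exceptional sets in Theorems~\ref{thm:id} and~\ref{thm:soft}. This union is null, so it has probability zero however the plans are chosen. Outside it, the first stage of the rule returns each true run up to renumbering. The second stage therefore applies $\mathcal J$ to $\mathcal S_1,\dots,\mathcal S_T$. After sorting the examples, the first stage inverts an injective Borel map on a Borel set, so it can be taken Borel by the Lusin--Souslin theorem.
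\end{proof}

\subsection{Proof of Theorem~\ref{thm:conv}}

\begin{proof}
Replace soft labels by the equivalent logits. Combine the first teacher's run and the joint run into one computation, in this order:
\begin{enumerate}
\item the passes of step $0$ of both runs, with shared passes counted once;
\item the teacher's later steps, followed by its calibration inputs, treated as probes;
\item the later steps of the joint run.
\end{enumerate}
The proofs of Lemmas~\ref{lem:top} and~\ref{lem:free} apply to this computation with one specification. For block $(1,1)$ of the joint run, take $i_0$ to be an example of the first joint batch from outside task~1. Its output gate occurs in no earlier preactivation, as the proof requires. Hence all coordinates and gates of the combined computation are algebraically independent.

The matrix $\partial O/\partial X_1$ has $q<n_1d$ rows. Its entries are polynomials in the coordinates and the teacher's gates. It therefore has a nonzero kernel vector $u$ whose entries are polynomials in the same variables. Put $D=\sum_{i,\nu}u_{i\nu}D_{x_{i\nu}}$, the sum being over task~1, so that $DO=0$.

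We claim that $D\theta_{\rm joint}$ is a nonzero polynomial. Suppose it is zero. Switching off all joint passes after step $0$ leaves $u$ unchanged, and shows that $D$ kills the first joint iterate. Now choose $i$ with $u_i\ne0$ and a joint pass $(k,i)$ with $k\ge1$. Switch off all other joint passes after step $0$. With $r$ the residual of the remaining pass, we get $D(r\nabla f)=0$. The entries for the bias and the incoming weights of the first neuron give
\[
D(r\delta_1^1)=0,\qquad D(r\delta_1^1x_i)=0 .
\]
Hence $r\delta_1^1u_i=0$. All three factors are nonzero, which proves the claim.

Consequently, almost every point has a neighborhood on which the map $(X_1,Y)\mapsto(O,Y)$ has constant rank and $\theta_{\rm joint}$ has nonzero derivative along its fibers. By the constant rank theorem, we may choose local coordinates in which these fibers are parallel cubes of positive dimension. On each fiber $\mathcal M(O,Y)$ is constant, while $\theta_{\rm joint}$ takes any given value only on a null set. Fubini's theorem and a countable cover by such neighborhoods complete the proof.
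\end{proof}

\end{document}
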